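# Why self-paced learning works when noise fills the margin: no bad fixed points, a critical pace, and optimal target risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Zhao, Meng and Xu proposed that self-paced learning (SPL) recovers a clean target distribution from training data whose margin is filled with ambiguous samples. Their bound needs a curriculum built from the unknown target. We prove the proposal for a self-paced kernel machine that sees only the training data. The target makes up any fraction $\alpha>0$ of these data and has margin $\gamma$. Labels are adversarial in a narrower band around the boundary, and are wrong with probability at most $\eta<1/2$ elsewhere. The inputs are bounded but otherwise arbitrary. For every pace $1<\lambda\le\lambda^*=(1-\eta)/\eta$, every fixed point of SPL has target risk at most $1/(\alpha(1+\lambda))+\varepsilon$. An approximate fixed point with this guarantee can be found in time polynomial in the dimension and $1/\gamma$. Beyond $\lambda^*$, the global minimizer can misclassify the whole target. At $\lambda^*$ the bound is $\eta/\alpha+\varepsilon$, and no polynomial statistical query algorithm improves on $\min\{\eta/\alpha,1/2\}$.

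*Key words and phrases.* Self-paced learning, curriculum learning, learning theory, label noise, statistical queries.

## 1. Introduction

Curriculum learning (CL) [3] and self-paced learning (SPL) [16] give priority to easy samples. Gong, Zhao, Meng and Xu [12] offered an explanation of their success on big, noisy data. Annotators agree far from the class boundary and disagree near it. The training distribution is therefore a mixture

$$P_{\rm train}=\alpha P_{\rm target}+(1-\alpha)E, \tag{1}$$

in which the deviation $E$ fills the margin of the target and scatters outliers beyond it. They argued that SPL recovers the target because it trusts the samples that an SVM discards as non-support vectors.

Their theorem concerns samples from an ideal curriculum, defined through $P_{\rm target}$. It does not say that weights computed from the learner's own losses produce such a curriculum. This is the main difficulty, since a wrong classifier can confirm itself by down-weighting the samples that contradict it. They also left open when the pace should stop growing.

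This paper answers both questions for an SPL model with a logarithmic regularizer and a modified hinge loss.

First, the model has no bad fixed points. Theorem 4.4 bounds the target risk of all of them, with no assumption on $E$. Suppose that labels are arbitrary near the boundary and have noise rate at most $\eta$ elsewhere. Then the bound gives target risk $\eta/\alpha+\varepsilon$ in polynomial time, even if adversarial samples form the great majority of the data. To our knowledge, no algorithm of any kind was known to give such a guarantee in polynomial time.

Second, there is a critical pace $\lambda^*=(1-\eta)/\eta$. The guarantee improves until $\lambda^*$ and fails for every larger pace. It also fails if non-support vectors are ignored, and under batch training with any calibrated nonincreasing convex loss (Theorem 6.1). The performance of the critical pace can be attained without knowing $\eta$ and without clean validation data (Theorem 5.2).

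Third, SPL is optimal among statistical query algorithms. The best target risk attainable with polynomial resources is exactly $\min\{\eta/\alpha,1/2\}$ (Theorem 6.3). The degree of the polynomial grows like $\log(1/\alpha)$, and this growth is necessary (Theorem 6.4).

Section 2 reviews earlier work, and Section 3 states the learning problem. Section 4 proves the risk bound. Section 5 treats random sampling and termination. Section 6 proves the lower bounds.

## 2. Related work

Kumar, Packer and Koller [16] formulated SPL as alternating minimization of

$$\frac1n\sum_{i=1}^n\big[v_iL_i(\theta)+r(v_i;\lambda)\big]+\frac\mu2\|\theta\|^2 \tag{2}$$

over a model $\theta$ and sample weights $v_i\in[0,1]$. Here $L_i$ is the loss on sample $i$, and a larger pace $\lambda$ admits harder samples. Meng, Zhao and Jiang [19] identified the nonconvex objective that this procedure descends, and Ma et al. [18] studied convergence to its critical points. These results do not bound the risk of the critical points. Analyses of small-loss selection, such as [13, 25], assume class-conditional noise or a well-behaved input distribution.

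The closest algorithms learn halfspaces under Massart noise, where *every* label is wrong with probability at most $\eta$. Diakonikolas, Gouleakis and Tzamos [7] reached error $\eta+\varepsilon$ under any input distribution. Chen, Koehler, Moitra and Yau [6] allowed the noise bound to depend on the margin. Chandrasekaran, Kontonis, Stavropoulos and Tian [5], and independently Diakonikolas and Zarifis [10], obtained simple sample-efficient algorithms. Our weights have the same tails as the inverse-margin weights of [5], and we owe that idea to this line of work.

These papers bound the error under the training distribution, which says little about the target once the margin is filled. The same holds for agnostic margin learning [24], whose running time is also exponential in $1/\gamma$. The analysis in [5] tests the gradient in one direction, the difference between the current and true classifiers. We test it in two directions separately, which localizes the guarantee to an unknown subpopulation.

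Guarantees on unknown subpopulations are studied in multi-group learning [1, 23, 27]. With unlimited computation, those methods drive our target risk to zero, but they require optimizing the 0-1 loss. Unreliable labels near a boundary were considered for membership queries in [4]. Our use of polynomials to amplify confident predictions resembles that in reliable learning [14].

## 3. The learning problem when noise fills the margin

The following definition makes the picture in [12] precise. Inputs lie in the unit ball of $\mathbb R^d$, and labels lie in $\{-1,1\}$.

**Definition 3.1.** Let $0<\alpha,\gamma\le1$, $\rho>1$ and $0\le\eta<1/2$. The mixture (1) is a *filled-margin problem* if some unit vector $w^*$ satisfies:

1. $y\langle w^*,x\rangle\ge\gamma$ almost surely under $P_{\rm target}$;
2. $P_{\rm train}\big(y\ne\operatorname{sgn}\langle w^*,x\rangle\mid x\big)\le\eta$ whenever $|\langle w^*,x\rangle|>\gamma/\rho$.

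Nothing is assumed about the mass or the labels in the band $|\langle w^*,x\rangle|\le\gamma/\rho$. The learner samples only from $P_{\rm train}$ and is evaluated on $P_{\rm target}$.

Small training error is the wrong goal here. In one dimension, let $x=\gamma y$ under the target and $x=-\gamma y/\rho$ under $E$. If $\alpha<1/2$, the homogeneous halfspace with least training error misclassifies the whole target.

## 4. SPL learning theory

### 4.1. Problem setting

Write $P=P_{\rm train}$. Expectations are taken under $P$ unless stated otherwise. The target risk of a real-valued score $p$ is

$$\mathcal R(p)=P_{\rm target}\big(yp(x)\le0\big).$$

Fix a feature map with $\|\Phi(x)\|\le1$, and let $p_\theta(x)=\langle\theta,\Phi(x)\rangle$. Until Corollary 4.5, the distribution $E$ in (1) is arbitrary.

### 4.2. A self-paced model

In (2), take $\lambda>1$, $0<\mu\le1$ and $L_i(\theta)=L(y_ip_\theta(x_i))$, where

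$$L(u)=\begin{cases}1-u,&u\le1,\\-\ln u,&u>1,\end{cases}\qquad r(v;\lambda)=-v-\lambda\ln v. \tag{3}$$

The convex loss $L$ is the hinge loss with its flat part replaced by a logarithm. Non-support vectors therefore keep some influence. The regularizer is a variant of the logarithmic one in [12].

The optimal weight of a sample with margin $u$ is $1$ if $u\ge-\lambda$, and $\lambda/|u|$ otherwise. Eliminating the weights from (2) leaves

$$J(\theta)=\frac1n\sum_{i=1}^nF(y_ip_\theta(x_i))+\frac\mu2\|\theta\|^2,$$

where $F(0)=0$, $F'=-g$, and

$$g(u)=\begin{cases}\lambda/|u|,&u<-\lambda,\\1,&-\lambda\le u\le1,\\1/u,&u>1.\end{cases}$$

The function $g$ is 1-Lipschitz with values in $(0,1]$. The product $ug(u)$ equals $u$ clipped to $[-\lambda,1]$.

With the weights frozen at their optimal values for $\theta$, the objective (2) is convex, lies above $J$, and is tangent to $J$ at $\theta$. Hence the fixed points of SPL are exactly the zeros of $\nabla J$. For $0\le\xi\le1$, call $\theta$ a *$\xi$-fixed point* if $\|\nabla J(\theta)\|\le\xi\sqrt\mu$.

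Such points are easy to reach when $\xi>0$. The frozen objective has a 2-Lipschitz gradient. So one alternation, or just one gradient step of size $1/2$, lowers $J$ by at least $\|\nabla J\|^2/4$. Since $|F(u)|\le|u|$, we have $J\ge-1/(2\mu)$. From any start $\theta_0$, SPL thus meets a $\xi$-fixed point within

$$\frac{4J(\theta_0)+2/\mu}{\xi^2\mu} \tag{4}$$

iterations. The *population objective* is $J$ with the sample average replaced by an expectation. The same statements hold for it.

### 4.3. The risk of fixed points

Throughout, put $\nu=1/(1+\lambda)<1/2$.

**Definition 4.1.** A *witness* is a score $q=\langle\theta_q,\Phi\rangle$ with $yq(x)\ge1$ almost surely under $P_{\rm target}$. Its norm is $B=\|\theta_q\|\ge1$. With $\eta_q(x)=P(yq(x)<0\mid x)$, its *deviation at pace $\lambda$* is

$$D_\lambda=\mathbb E\big[\,|q(x)|\,(\eta_q(x)-\nu)_+\big].$$

Noise contributes to $D_\lambda$ only where its rate exceeds $\nu$, and only in proportion to the confidence of the witness. The witness is used in the analysis and is unknown to the learner.

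For any score $p$, define

$$A(p)=\mathbb E\big[g(yp)\,yp\big],\qquad G(p)=\mathbb E\big[g(yp)\,yq\big].$$

These are the rates at which $\mathbb EF(yp)$ decreases in the directions $p$ and $q$. The first controls confident mistakes, and the second controls the remaining mistakes on the target.

**Lemma 4.2.** *For every score $p$, witness $q$ and $\Delta>0$,*

$$P(yp\le-\lambda)\le\nu\,(1-A(p)), \tag{5}$$

$$\alpha\mathcal R(p)\le\nu\,(1-A(p))+\frac{G(p)+2D_\lambda}{1-2\nu}, \tag{6}$$

$$P\big(|q|\ge1,\ \eta_q\le\nu-\Delta,\ |p|\le\lambda\big)\le\frac{G(p)+2D_\lambda}{\Delta}. \tag{7}$$

*Proof.* We have $ug(u)\le1-(1+\lambda)\mathbf 1\{u\le-\lambda\}$. Taking expectations gives (5).

Now let $u=p(x)\operatorname{sgn}q(x)$. Conditioning on $x$ gives $G(p)+2D_\lambda=\mathbb E[|q|\,b]$, where

$$b=(1-\eta_q)g(u)-\eta_q\,g(-u)+2(\eta_q-\nu)_+ .$$

The first two terms sum to $\nu[\lambda g(u)-g(-u)]+(\nu-\eta_q)[g(u)+g(-u)]$. Since $g(u)+g(-u)\le2$,

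$$b\ge\nu\big[\lambda g(u)-g(-u)\big]+(\nu-\eta_q)_+\big[g(u)+g(-u)\big]. \tag{8}$$

For $u\le0$ we have $g(u)\ge g(-u)$. For $u>0$ we have $\lambda\min\{1,1/u\}\ge\min\{1,\lambda/u\}$. Thus both terms in (8) are nonnegative everywhere.

If $-\lambda\le u\le0$, the first term is at least $\nu(\lambda-1)=1-2\nu$. By Markov's inequality,

$$P\big(|q|\ge1,\ -\lambda\le u\le0\big)\le\frac{G(p)+2D_\lambda}{1-2\nu}.$$

A target sample has $|q|\ge1$ and $yp=u$. If it is misclassified, it lies either in this event or in the event of (5). As $\alpha P_{\rm target}\le P$, inequality (6) follows.

Finally, $|p|\le\lambda$ implies $g(u)+g(-u)\ge1$. The second term of (8) is therefore at least $\Delta$ on the event in (7), and Markov's inequality gives (7). □

We also need the standard Rademacher bound for linear classes, combined with the contraction inequality.

**Lemma 4.3** ([20]). *Let $\phi(x,y,u)$ be $K$-Lipschitz in $u$, with values in an interval of length $M$. With probability at least $1-\delta$ over $n$ independent samples, every $\|\theta\|\le R$ satisfies*

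$$\mathbb E\,\phi(x,y,yp_\theta(x))-\frac1n\sum_i\phi(x_i,y_i,y_ip_\theta(x_i))\le\frac{2KR}{\sqrt n}+M\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

We can now state the main bound.

**Theorem 4.4.** *Fix a witness of norm $B$, and let $s_n=4/\sqrt{\mu n}+\sqrt{2\ln(2/\delta)/n}$. With probability at least $1-\delta$ over $n$ samples from $P_{\rm train}$, every $\xi$-fixed point $\theta$ of SPL satisfies*

$$\alpha\mathcal R(p_\theta)\le\frac{1+\xi^2/4}{1+\lambda}+\frac{\lambda+1}{\lambda-1}\Big(2D_\lambda+B\,(3\sqrt\mu+2s_n)\Big). \tag{9}$$

*For the population objective, (9) holds with $s_n=0$.*

*Proof.* Let $\hat A$ and $\hat G$ be the sample versions of $A(p_\theta)$ and $G(p_\theta)$, and put $N=\sqrt\mu\,\|\theta\|$. The formula for the gradient reads

$$\frac1n\sum_ig(y_ip_\theta(x_i))\,y_i\Phi(x_i)=\mu\theta-\nabla J(\theta). \tag{10}$$

Taking the inner product with $\theta$ gives $\hat A\ge N^2-\xi N\ge-\xi^2/4$. Since $\hat A\le1$, it also gives $N\le2$. Taking the inner product of (10) with $\theta_q$ then gives $\hat G\le3\sqrt\mu\,B$.

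Apply Lemma 4.3 twice, with $R=2/\sqrt\mu$ and failure probability $\delta/2$. For $\phi=-ug(u)$, take $K=1$ and $M=1+\lambda$. For $\phi=g(u)\,yq(x)$, take $K=B$ and $M=2B$. Uniformly over $\|\theta\|\le R$, we obtain

$$\nu(\hat A-A)\le s_n,\qquad G-\hat G\le Bs_n .$$

Substitute these estimates in (6), using $B\ge1$ and $1/(1-2\nu)=(\lambda+1)/(\lambda-1)$. □

The first term of (9) decreases with the pace, while $D_\lambda$ increases. This is the kind of compromise anticipated in [12], now proved for the classifier that SPL computes. For filled-margin problems, $D_\lambda$ can be made small for all $\lambda\le\lambda^*=(1-\eta)/\eta$.

**Corollary 4.5.** *Consider a filled-margin problem. Let $\beta=1-2\eta$, $0<\varepsilon\le1/4$, and $\Phi(x)=x^{\otimes k}$ with $k$ odd. Choose*

$$\frac1{1+\lambda}=\max\{\eta,\varepsilon\},\qquad\mu=\Big(\frac{\beta\varepsilon\gamma^k}{12}\Big)^2,\qquad n\ge\frac{C\ln(2/\delta)}{(\beta\varepsilon\gamma^k)^4},$$

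*where $C$ is an absolute constant. With probability at least $1-\delta$, every $\sqrt\varepsilon$-fixed point satisfies*

$$\mathcal R(p_\theta)\le\frac{\eta+4\rho^{-k}/\beta+3\varepsilon}{\alpha}. \tag{11}$$

*Proof.* The score $q=(\langle w^*,x\rangle/\gamma)^k$ is a witness of norm $\gamma^{-k}$. Outside the band $\eta_q\le\eta\le\nu$, and inside it $|q|\le\rho^{-k}$. Hence $D_\lambda\le\rho^{-k}$. Also $1-2\nu\ge\beta/2$. The first term of (9) is at most $\eta+2\varepsilon$. The terms containing $\sqrt\mu$ and $s_n$ contribute at most $\varepsilon/2$ each. □

Let $k$ be the least odd integer with $\rho^k\ge4/(\beta\varepsilon)$. Then the target risk is at most $(\eta+4\varepsilon)/\alpha$. By (4), using the kernel $\langle x,x'\rangle^k$, the running time is polynomial in $d$ and $(\beta\varepsilon\gamma^k)^{-1}$. For fixed $\alpha$, $\eta$, $\rho$ and accuracy, it is polynomial in $d$ and $1/\gamma$.

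Theorem 4.4 also covers deviations that are not confined to a band. Suppose that annotators report $\operatorname{sgn}(\langle w^*,x\rangle+Z)$, where the bias $Z$ may depend on $x$ in any way. A wrong label requires $|Z|\ge|\langle w^*,x\rangle|$. The same witness therefore has $D_\lambda\le\mathbb E|Z/\gamma|^k$ at every pace.

## 5. SPL insight: sampling and termination

### 5.1. SPL with random sampling

Gong et al. suggested sampling from the self-paced weights. The following one-pass version needs fewer samples than Corollary 4.5.

**Algorithm 1.** *Input:* a pace $\lambda>1$, a step size $0<\kappa\le1$, and $n$.

1. Set $\theta_1=0$.
2. For $i=1,\dots,n$, draw $(x_i,y_i)$ from $P_{\rm train}$. With probability $g(y_ip_{\theta_i}(x_i))$, set $\theta_{i+1}=\theta_i+\kappa y_i\Phi(x_i)$. Otherwise set $\theta_{i+1}=\theta_i$.
3. Return $p=p_{\theta_I}$, with $I$ uniform in $\{1,\dots,n\}$.

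**Theorem 5.1.** *For every witness, in expectation over the run,*

$$\mathbb EA(p)\ge-\kappa/2,\qquad\mathbb EG(p)\le B\sqrt{3/(\kappa n)}. \tag{12}$$

*In the setting of Corollary 4.5, the choices $\kappa=\varepsilon$ and $n\ge12\gamma^{-2k}\beta^{-2}\varepsilon^{-3}$ give the bound (11) for $\mathbb E\mathcal R(p)$.*

*Proof.* We follow Novikoff's perceptron argument [22]. Expanding the squared norm at each update gives

$$0\le\mathbb E\|\theta_{n+1}\|^2\le2\kappa n\,\mathbb EA(p)+\kappa^2n\le3\kappa n .$$

This proves the first inequality. The second follows from

$$\kappa n\,\mathbb EG(p)=\mathbb E\langle\theta_{n+1},\theta_q\rangle\le B\sqrt{3\kappa n}.$$

For the last claim, take expectations in (6), and use $D_\lambda\le\rho^{-k}$ and $1-2\nu\ge\beta/2$. □

### 5.2. Termination without clean data

The critical pace depends on $\eta$. Selecting a pace by its training error is not justified, as the example in Section 3 shows. Instead, we validate each pace only where it is confident. The merging step is the Prepend procedure of Tosh and Hsu [27].

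**Theorem 5.2.** *Consider a filled-margin problem with $\eta+2\varepsilon\le1/2$, and let $k$ be odd with $\rho^k\ge4/\varepsilon^2$. There is an algorithm that is given neither $\eta$ nor $\alpha$, runs in time polynomial in $d$, $\gamma^{-k}$ and $1/\varepsilon$, and returns $f$ with $\mathbb E\mathcal R(f)\le(\eta+7\varepsilon)/\alpha$.*

*Proof.* For each integer $j\ge1$ with $j\varepsilon<1/2$, define $\lambda_j$ by $1/(1+\lambda_j)=j\varepsilon$. Run Algorithm 1 at this pace, with $\Phi=x^{\otimes k}$, $\kappa=\varepsilon$ and $n=\lceil12\gamma^{-2k}\varepsilon^{-5}\rceil$. Call the output $p_j$, and put $C_j=\{x:|p_j(x)|>\lambda_j\}$.

Start from $f\equiv1$. Using fresh training samples, estimate each gain

$$P(x\in C_j,\ f\ne y)-P(x\in C_j,\ \operatorname{sgn}p_j\ne y)$$

to within $\varepsilon/2$. If some estimate exceeds $3\varepsilon/2$, overwrite $f$ by $\operatorname{sgn}p_j$ on that $C_j$ and repeat. Allow at most $1/\varepsilon$ overwrites.

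By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\varepsilon$. Each overwrite then lowers $P(f\ne y)$ by more than $\varepsilon$. So the procedure ends with all gains at most $2\varepsilon$.

Choose $j$ with $\eta+\varepsilon\le j\varepsilon<\eta+2\varepsilon$, and let $q$ be the witness of Corollary 4.5. When the estimates are accurate,

$$\alpha\mathcal R(f)\le P(yp_j\le-\lambda_j)+2\varepsilon+P(|q|\ge1,\ |p_j|\le\lambda_j).$$

By (5) and (12), the first term has expectation at most $\eta+3\varepsilon$. By (12), $\mathbb EG(p_j)+2D_{\lambda_j}\le\varepsilon^2$. So (7), with $\Delta=\varepsilon$, bounds the expectation of the last term by $\varepsilon$. Inaccurate estimates add at most $\varepsilon$. □

## 6. Lower bounds

### 6.1. A synthetic example

A planar example shows that each ingredient of the method is needed.

**Theorem 6.1.** *Fix an odd $k$, $0<\eta<1/2$, $0<\alpha<1$, $\lambda>1$ and $c>0$. Let $\Phi(x)=x^{\otimes k}$, and let $\gamma$ be sufficiently small in terms of these constants. For each population objective below, there is a filled-margin problem in $\mathbb R^2$ on which every global minimizer has target risk $1$:*

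*(a) SPL with (3) and $\mu=c\gamma^{2k}$, provided $\lambda>\lambda^*$;*

*(b) the same model with $L$ replaced by the ordinary hinge loss, with no condition on $\lambda$;*

*(c) the batch objective $\mathbb E\,\ell(yp_\theta)+\mu\|\theta\|^2/2$, for any $\mu>0$ and any convex nonincreasing $\ell$ with $\ell'(0)<0$. Here $\ell$ and $\mu$ may depend on $\gamma$.*

Part (c) is a kernel analogue of the examples in [7, 17].

*Proof.* Fix distinct unit vectors $z_0,\dots,z_k$ within angle $\pi/16$ of $e_1$. By the Vandermonde determinant, the tensors $\Phi(z_i)$ form a basis of the symmetric $k$-tensors. All minimizers lie in this space.

Under $E$, draw $i$ and a sign $s$ uniformly and put $x=sz_i$. Let $y=s$, flipped with probability $\eta_i\le\eta$. Under the target, $y$ is uniform and $x=2\gamma yz$. Here $z$ is a unit vector within angle $\pi/16$ of $\pm e_2$, chosen below. Definition 3.1 holds with $w^*=(e_1\pm e_2)/\sqrt2$, because $\cos(5\pi/16)>1/2$.

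*(a) and (b).* Take every $\eta_i=\eta$. The contribution of $E$ to the objective is $\frac{1-\alpha}{k+1}\sum_iH(p_\theta(z_i))$, where

$$H(u)=(1-\eta)F(u)+\eta F(-u),\qquad-H'(u)=(1-\eta)g(u)-\eta g(-u).$$

In (b), $F$ is constant and $g=0$ on $(1,\infty)$. The function $-H'$ is positive for $u<u^*$ and negative for $u>u^*$, where $u^*=\lambda^*$ in (a) and $u^*=1$ in (b). Its absolute value is of order $1/|u|$ at both ends, so $H$ tends to infinity there.

The contribution of $E$ is thus coercive. It has a unique minimizer $\theta^*$, given by $p_{\theta^*}(z_i)=u^*$ for all $i$. Since $p_{\theta^*}$ is a nonzero odd form, we can choose $z$ with $p_{\theta^*}(z)<0$.

The rest of the objective is at least $-(2\gamma)^k\|\theta\|+c\gamma^{2k}\|\theta\|^2/2\ge-4^k/(2c)$. As $\gamma\to0$, it tends to zero uniformly on bounded sets. Global minimizers therefore stay bounded and converge to $\theta^*$. For small $\gamma$, they misclassify the whole target.

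*(c).* Write $g=-\ell'$. At a kink, use the subgradient appearing in the optimality condition. First take every $\eta_i=\eta/2$, and let $\theta_0$ minimize the objective with the target term omitted. Put $u_i=p_{\theta_0}(z_i)$ and $U=\max_i|u_i|$.

Take the inner product of the optimality condition with $\theta_0$. Since $g$ is nonnegative and nonincreasing,

$$0\le\sum_i\Big[(1-\tfrac\eta2)u_ig(u_i)-\tfrac\eta2u_ig(-u_i)\Big]\le\sum_i|u_i|\Big[g(0)-\tfrac\eta2g(-|u_i|)\Big].$$

Hence $g(-U)\le2(k+1)g(0)/\eta$. This also holds if $U=0$.

Choose $z=\pm e_2$ with $p_{\theta_0}(z)\le0$, and write $\Phi(z)=\sum_ic_i\Phi(z_i)$. Suppose that $(2\gamma)^k\sum_i|c_i|<1$. Then the margin $u=(2\gamma)^kp_{\theta_0}(z)$ of the target satisfies $g(u)\le g(-U)$.

The target adds $-\alpha g(u)(2\gamma)^k\sum_ic_i\Phi(z_i)$ to the gradient at $\theta_0$. Changing $\eta_i$ by $\delta_i$ adds

$$\frac{1-\alpha}{k+1}\,\delta_i\,\big(g(u_i)+g(-u_i)\big)\Phi(z_i).$$

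As $g(u_i)+g(-u_i)\ge g(0)$, these changes cancel the target's term exactly for some

$$|\delta_i|\le\frac{2(k+1)^2(2\gamma)^k|c_i|}{\eta(1-\alpha)}.$$

This is at most $\eta/2$ for small $\gamma$, uniformly in $\ell$ and $\mu$. With the adjusted noise rates, $\theta_0$ is the unique minimizer of the full objective. Its target risk is $1$. □

### 6.2. Arbitrary statistical query algorithms

A statistical query (SQ) algorithm [15] adaptively submits functions $\psi(x,y)\in[-1,1]$ and receives $\mathbb E\psi$ up to a tolerance $\tau$. It may output any classifier.

SPL can be run in this model. The mean of a random vector in the unit ball of $\mathbb R^D$ can be estimated to Euclidean error $t$ with $O(D)$ queries of tolerance $\Omega(t)$ [11]. Estimate the population gradient to error $\xi\sqrt\mu/4$, and stop when the estimate has norm at most $3\xi\sqrt\mu/4$. Until then, each step of size $1/2$ lowers $J$ by $\Omega(\xi^2\mu)$. For fixed $\eta$ and $\varepsilon$, this achieves (11) with $(d/\gamma)^{O(k)}$ queries of tolerance $\Omega(\gamma^k)$.

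Both lower bounds use the following standard argument.

**Lemma 6.2.** *Consider problems indexed by a random secret $\omega$, with training distributions $P_\omega$. Suppose that some distribution $P_0$ satisfies*

$$\Pr_\omega\big(|\mathbb E_{P_\omega}\psi-\mathbb E_{P_0}\psi|>\tau\big)\le\zeta$$

*for every query $\psi$. Suppose also that every fixed classifier has average target risk at least $R_0$. Then any algorithm making $Q$ queries of tolerance $\tau$ has expected target risk at least $R_0-Q\zeta$, for some $\omega$ and some valid oracle.*

*Proof.* Let the oracle return $\mathbb E_{P_0}\psi$ whenever this is a valid answer, and the true mean otherwise. Fix the algorithm's coins. Its run on $P_0$ has fixed queries and a fixed output. With probability at least $1-Q\zeta$, its run on $P_\omega$ is the same. Now average over the coins. □

The first bound shows that the term $\eta/\alpha$ in (11) is optimal, including its constant. The passage from polynomials to halfspaces follows the Massart lower bounds [8, 21], whose statements have no margin guarantee. The secret is hidden as in the pattern matrix method [26].

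**Theorem 6.3.** *Fix $0<\eta<1/2$, $0<\alpha<1$, $\rho>1$ and $c,\varepsilon>0$. Consider an SQ algorithm that makes at most $(d/\gamma)^c$ queries of tolerance at least $(d/\gamma)^{-c}$. On some filled-margin problem with these $\eta,\alpha,\rho$, its expected target risk is at least $\min\{\eta/\alpha,1/2\}-\varepsilon$.*

*Proof.* Fix a small $\sigma>0$ and a dyadic number $\eta'=j/2^M\in(\eta-\sigma,\eta)$. Fix a rational $\delta$ with $0<\delta\le\min\{1/4,\ \eta-\eta',\ \sigma\eta/M\}$. Let $n$ be a large constant with $\delta n$ an integer.

*Labels.* Let $z$ consist of $M$ groups of $n$ uniform signs, with group sums $s_1,\dots,s_M$. Let $f(z)\in\{-1,1\}$ be a function of the $M$ group parities that equals $-1$ on exactly $j$ parity patterns. Define

$$e(z)=\prod_{i=1}^M\big(1-s_i^2/n^2\big)^{\delta n}\in[0,1].$$

Since $\mathbb Es_i^2=n$, we have $\mathbb E(1-e)\le M\delta\le\sigma\eta$.

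With probability $e(z)$, set $y=f(z)$. Otherwise draw an independent label that equals $-1$ with probability $\eta'$. Then

$$\mathbb E[y\mid z]=1-2\eta'+a(z),\qquad a=e\cdot(f-\mathbb Ef).$$

Every monomial of $f-\mathbb Ef$ contains a whole group, and $e$ has degree at most $2\delta n$ in each group. Hence $a$ has no Fourier coefficients of degree below $n/2$. In particular, $y=-1$ with probability $\eta'$.

*A separating polynomial.* Consider the box in which every $|s_i|\le\sqrt{n\ln(1/\delta)/\delta}$. Each sum takes values in a set $V$ of $O(\sqrt n)$ integers there. Outside the box $e\le\delta$, so $y=-1$ has conditional probability at most $\delta+\eta'\le\eta$.

Both $f$ and $e$ depend only on the sums. Interpolation on $V^M$ gives a polynomial of degree $O(\sqrt n)$ that, inside the box, equals $f$ where $e\ge1-\eta$ and equals $0$ elsewhere. Add a large multiple of $\sum_i\prod_{b\in V}(s_i-b)^2$. The resulting polynomial $t$ has degree $r=O(\sqrt n)$, keeps these values in the box, and is at least $1$ outside it.

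Wherever $t\ne0$, we therefore have $|t|\ge1$, and $y\ne\operatorname{sgn}t$ with conditional probability at most $\eta$.

*The secret.* Give each coordinate of $z$ its own block of $m$ visible uniform signs. The secret $\omega$ selects one position and one sign per block, uniformly and independently. The coordinate of $z$ is the selected bit times the selected sign.

Let $x$ list all $d=O(m^r)$ multilinear monomials of degree at most $r$ in the visible bits, divided by $\sqrt d$. For a unit vector $w^*$,

$$\langle w^*,x\rangle=\gamma\,t(z),\qquad\gamma=\big(d\,\mathbb Et^2\big)^{-1/2}.$$

Thus condition 2 of Definition 3.1 holds, and $d/\gamma=O(m^{3r/2})$ as $m\to\infty$.

*The target.* On the event $\mathcal G=\{e\ge1-\eta,\ y=f\}$ we have $yt=1$. Its complement has probability at most $\mathbb E(1-e)/\eta\le\sigma$. Put $\pi=\min\{1/2,(\eta-2\sigma)/\alpha\}$ and

$$P_{\rm target}=\pi\,P_\omega(\cdot\mid\mathcal G,y=-1)+(1-\pi)\,P_\omega(\cdot\mid\mathcal G,y=1).$$

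For small $\sigma$, we have $\alpha\pi\le\eta'-\sigma$ and $\alpha(1-\pi)\le1-\eta'-\sigma$. So $\alpha P_{\rm target}\le P_\omega$, as (1) requires.

Averaged over $\omega$, the visible bits are uniform within each class. Conditioning on $\mathcal G$ changes each class by at most $\sigma/\eta'$ in total variation. Every fixed classifier thus has average target risk at least $\pi-\sigma/\eta'$.

*The queries.* Let $P_0$ have uniform visible bits and an independent label of mean $1-2\eta'$. Given $\psi$, view $\phi=(\psi(\cdot,1)-\psi(\cdot,-1))/2$ as a function of the visible bits. Then

$$\mathbb E_{P_\omega}\psi-\mathbb E_{P_0}\psi=\sum_{|T|\ge n/2}\chi_T\,\hat a(T)\,\hat\phi(S_T).$$

Here $\chi_T$ is the product of the secret signs in the blocks $T$, and $S_T$ is the set of selected positions in those blocks.

The $\chi_T$ are orthonormal, and $S_T$ is uniform over $m^{|T|}$ sets. By Parseval's identity and $|a|\le2$, the difference has mean square at most $4m^{-n/2}$. Chebyshev's inequality and Lemma 6.2 now apply with

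$$Q\zeta\le4(d/\gamma)^{3c}m^{-n/2}=O\big(m^{(9cr-n)/2}\big).$$

Fix $n>9cr$, which is possible because $r=O(\sqrt n)$, and let $m\to\infty$. Since $\sigma$ was arbitrarily small, the theorem follows. □

The second bound shows that the exponent $k$ is needed even without outliers. It uses moment matching in a hidden direction, as in [9].

**Theorem 6.4.** *There is an absolute constant $C$ with the following property. Fix an integer $j\ge1$, $\rho>1$, $0<\alpha\le(C\rho)^{-j}$ and $c,\delta,\varepsilon>0$. Consider an SQ algorithm that makes at most $(d/\gamma)^c$ queries of tolerance at least $\gamma^{j+1-\delta}$. On some filled-margin problem with $\eta=0$, its expected target risk is at least $1/2-\varepsilon$.*

*Proof.* First let $s$ be a standard Gaussian. Put $I=[-\sqrt j,\sqrt j]$ and $\|f\|_*=\mathbb E[|f(s)|\mathbf 1_I(s)]$. For an absolute constant $C_0$, every polynomial $f$ of degree at most $j$ satisfies

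$$|f(u)|\le\big(C_0|u|/\sqrt j\big)^j\,\|f\|_*\qquad\text{for }|u|\ge\sqrt j. \tag{13}$$

Indeed, the extremal property of Chebyshev polynomials gives $|f(u)|\le(2|u|/\sqrt j)^j\max_I|f|$. By Markov's inequality for derivatives, $|f|$ is at least half this maximum on a subinterval of $I$ of length $j^{-3/2}/2$. The Gaussian density there is at least $e^{-j/2}/\sqrt{2\pi}$.

Let $b=C_1\sqrt j$, $K=[\rho b,2\rho b]$ and $m=(C\rho)^{-j}$, where $C=8C_0C_1$. Define

$$\Lambda(f)=\mathbb E\big[f(s)\mathbf 1\{s<-b\}\big]-m\,\mathbb E[f(s)\mid s\in K].$$

By Cauchy–Schwarz, $\mathbb E[|s|^j\mathbf 1\{s<-b\}]\le(2j)^{j/2}e^{-b^2/4}$. For a large absolute constant $C_1>1$, inequality (13) bounds each term of $\Lambda(f)$ by $\|f\|_*/4$ in absolute value.

Now replace $s$ by $\sqrt d$ times a coordinate of a uniform point on the unit sphere of $\mathbb R^d$. As $d\to\infty$, its density converges locally uniformly to the Gaussian density, and its moments converge. The space of polynomials is finite-dimensional, so $|\Lambda(f)|\le\|f\|_*$ holds under the new law for large $d$.

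By the Hahn–Banach theorem, $\Lambda(f)=\mathbb E[hf]$ for some $h$ supported on $I$ with $|h|\le1$. Put

$$a=h-\mathbf 1_{(-\infty,-b)}+\frac{m}{\Pr(s\in K)}\mathbf 1_K .$$

Then $a$ is bounded independently of $d$ and is orthogonal to all polynomials of degree at most $j$. Also $1+a\ge0$, and $1+a$ vanishes below $-b$.

Let $\omega=w^*$ be uniform on the sphere, and put $\gamma=\rho b/\sqrt d$. Under $P_\omega$, the label is uniform, and $x$ has density $1+a(y\sqrt d\,\langle\omega,x\rangle)$ with respect to the uniform measure on the sphere. No label is wrong outside the band.

Let $P_0$ have independent uniform $x$ and $y$. The target is $P_0$ conditioned on $y\sqrt d\,\langle\omega,x\rangle\in K$. It has margin $\gamma$ and satisfies $mP_{\rm target}\le P_\omega$. Its average over $\omega$ is $P_0$, so every fixed classifier has average risk $1/2$.

Given $\psi$, expand $\phi(z)=(\psi(z,1)+\psi(-z,-1))/2$ into spherical harmonics $\phi_i$ of degree $i$. The Funk–Hecke formula gives

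$$\mathbb E_{P_\omega}\psi-\mathbb E_{P_0}\psi=\sum_{i>j}a_i\,\phi_i(\omega),\qquad\sum_iN_ia_i^2=\mathbb Ea^2=O(1).$$

Here $N_i\ge\binom{d+i-2}{i}$ is the dimension of the space of harmonics of degree $i$. The terms with $i\le j$ vanish by the orthogonality of $a$.

Fix constants $T>j$ and $r\ge2$. Spherical harmonics satisfy $\|\phi_i\|_r\le(r-1)^{i/2}\|\phi_i\|_2$ [2]. Hence the terms with $i\le T$ have total $L^r$ norm $O(d^{-(j+1)/2})$. The other terms have squared $L^2$ norm $O(d^{-T})$. By Markov's inequality, the difference exceeds $\gamma^{j+1-\delta}$ in absolute value with probability

$$\zeta=O\big(d^{-\delta r/2}+d^{\,j+1-T}\big).$$

The number of queries is $d^{O(1)}$. Choose $r$ and $T$ large, let $d\to\infty$, and apply Lemma 6.2. □

For $\rho\ge2$, $\eta=0$ and constant accuracy, the optimal exponent of $1/\gamma$ is therefore $\Theta(\ln(1/\alpha)/\ln\rho)$ as $\alpha\to0$.

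In some ranges the exponent is exact. Let $k\ge3$ be odd, and let $400\rho^{-k}\le\alpha\le(C\rho)^{-(k-1)}$, a nonempty range for large $\rho$. With $\eta=0$, SPL reaches risk $0.02$ using tolerance $\Theta(\gamma^k)$. With tolerance $\gamma^{k-\delta}$, no algorithm making polynomially many queries reaches risk $0.49$.

## 7. Conclusion

The explanation proposed in [12] can be proved for an SPL model that uses only its own losses. Hard samples should lose influence in inverse proportion to their margin, and non-support vectors should keep some. The pace should stop at the odds that an easy label is correct. Under these rules, every fixed point attains, up to $\varepsilon$, the best target risk available to polynomial SQ algorithms whenever that risk is below $1/2$.

The positive results concern the particular loss and regularizer in (3). They hold from any starting point, so they do not explain a benefit from raising the pace slowly. The general lower bounds are restricted to the SQ model. Extensions to several classes and to learned features are left open.
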